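# When Does AdaGC Converge? Sharp Guarantees for Adaptive Gradient Clipping via a Clipping Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaGC clips each gradient tensor at $\lambda$ times an exponential moving average (EMA), with decay $\beta$, of its past clipped norms. The existing convergence theorem for Adam with AdaGC assumes bounded gradients, a lower bound on the clipping coefficients, and noise that is always smaller than the gradient. We show that this theorem is false as stated, and we give an analysis that needs none of the three assumptions. The results are governed by one number, the *clipping budget*
$$\kappa=\frac{\log(1/\beta)}{\log(1+\lambda(1-\beta)/\beta)}.$$
Under smoothness and bounded variance, and with an EMA memory shorter than the run, AdaGC attains the optimal gradient-norm rate $T^{-1/4}$ if and only if $\kappa=O(T^{-1/2})$. For fixed $(\lambda,\beta)$ and a vanishing lower guard on the EMA, the worst-case error floor is $\sigma\sqrt{\kappa/(1-\kappa)}$, up to a preconditioning factor independent of $\lambda$, $\beta$ and the dimension. Without a guard this fails, even for exact gradients. Finally, guarded AdaGC tolerates a constant rate of arbitrarily large gradient spikes, assuming only a first moment on the remaining noise.

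## 1 Introduction

Gradient clipping keeps abnormal gradients out of the optimizer state, but a good threshold varies across tensors and over time. Wang et al. (2025) proposed AdaGC, which learns one threshold for each tensor $i$:
$$
h_{t,i}=\min\Big\{1,\frac{\lambda\gamma_{t-1,i}}{\|g_{t,i}\|}\Big\},\qquad
\hat g_{t,i}=h_{t,i}g_{t,i},\qquad
\gamma_{t,i}=\beta\gamma_{t-1,i}+(1-\beta)\|\hat g_{t,i}\|. \tag{1}
$$
Here $\lambda>1$, $\beta\in(0,1)$, $\gamma_{0,i}=\gamma_0>0$, and $h_{t,i}=1$ when $g_{t,i}=0$. The clipped gradient is passed to Adam (Kingma & Ba, 2015). We use the form analyzed by Wang et al., with $m_0=v_0=0$ and $\epsilon>0$:
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)\hat g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)\hat g_t^2,\qquad
\theta_{t+1}=\theta_t-\frac{\alpha m_t}{\sqrt{v_t}+\epsilon}. \tag{2}
$$

Their theorem takes $\alpha=\alpha_0/\sqrt T$, $\beta_2=1-b/T$ and $\tau$ uniform on $\{1,\dots,T\}$. It asserts $\mathbb E\|\nabla f(\theta_\tau)\|^2=O(T^{-1/2})$ for smooth, lower-bounded $f$ under three hypotheses:

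- **(H1)** $g_t$ is unbiased and $\|g_t\|\le G$.
- **(H2)** $h_{t,i}\ge h_0>0$.
- **(H3)** $\|g_t-\nabla f(\theta_t)\|\le p\|\nabla f(\theta_t)\|$ for some $p<1$.

Hypothesis (H2) concerns the trajectory and cannot be checked in advance. Hypothesis (H3) excludes ordinary minibatch noise near stationary points, and it also excludes the spikes for which AdaGC was designed.

We work with the recursion for $\gamma$ directly. Put
$$
c=\log\Big(1+\frac{\lambda(1-\beta)}{\beta}\Big),\qquad \kappa=\frac{\log(1/\beta)}{c}. \tag{3}
$$
Then $1/\lambda\le\kappa<1$, where the first inequality is Bernoulli's. A clipped step raises $\log\gamma$ by $c(1-\kappa)$, and no step lowers it by more than $c\kappa$. Thus, unless the threshold grows exponentially, at most about a fraction $\kappa$ of the steps are clipped. This observation leads to four contributions.

- **A necessary and sufficient condition for the optimal rate.** Theorem 4.4 treats the unmodified rule (1) without (H1)–(H3). The rate has no logarithmic factor and no dependence on the dimension.
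- **A sharp error floor.** Theorem 4.5 gives upper and lower bounds with the same dependence on $(\lambda,\beta)$ over the whole parameter range.
- **A guarantee under spikes.** Theorem 4.7 allows unbounded corruptions at a constant rate, with $\beta_1,\beta_2,\lambda,\beta$ all fixed.
- **A correction of the original theorem.** Proposition 3.1 refutes it. Corollary 4.6 shows that a coordinatewise version of (H3) repairs it and improves the squared-gradient rate to $O(1/T)$.

**Table 1.** Guarantees on the gradient norm. Noise has variance $\sigma^2$ unless stated otherwise.

| Result | Method | Guarantee |
|---|---|---|
| Koloskova et al. (2023) | SGD, fixed threshold $\lambda_{abs}$ | floor $\Theta(\min\{\sigma,\sigma^2/\lambda_{abs}\})$ |
| Shulgin & Richtárik (2024) | SGD, exact $(1-\kappa)$-quantile | floor at most $\sigma\sqrt\kappa/(1-\kappa)$; tuned rate $\tilde O(T^{-1/6})$ |
| Wang et al. (2025) | Adam, AdaGC, (H1)–(H3) | claimed rate $T^{-1/4}$; see Proposition 3.1 |
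| **Theorem 4.4** | Adam, AdaGC | rate $T^{-1/4}$ iff $\kappa=O(T^{-1/2})$ |
| **Theorem 4.5** | Adam, guarded AdaGC | floor $\Theta(\sigma\sqrt{\kappa/(1-\kappa)})$ for fixed $\sqrt b\,\sigma/\epsilon$ |
| **Theorem 4.7** | Adam, guarded AdaGC, spikes, mean $\ell_1$ error $\varsigma\ge d\epsilon$ | $\ell_1$ floor $\Theta(\varsigma/(1-\kappa))$ |

## 2 Related Work

**Convergence of Adam:** Défossez et al. (2022) analyze Adam with bounded gradients, and we borrow their expansion of the momentum into past gradients. B. Wang et al. (2023) match the $T^{-1/4}$ lower bound of Arjevani et al. (2023) under bounded variance. Li et al. (2023), Hong & Lin (2024) and Jin et al. (2026) treat weaker smoothness or noise conditions. As in Li et al., our dimension-free bounds depend polynomially on $1/\epsilon$. All of these works concern unclipped Adam, which a single large spike can halt (Remark A.6).

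**Clipping at a prescribed threshold:** Koloskova et al. (2023) determine the bias of clipped SGD. Chezhegov et al. (2024) study clipped Adam-Norm under heavy tails. Jiang et al. (2026) handle adversarially replaced gradients for convex objectives, with a threshold tuned to the problem and to the number of corruptions. Our lower bounds use rare large gradients, a device that also appears in Reddi et al. (2018) and Koloskova et al.

**Clipping at an adaptive threshold:** Andrew et al. (2021) track a quantile of the gradient norm by multiplicative updates. The analyses closest to ours are those of Merad & Gaïffas (2024) and Shulgin & Richtárik (2024), for SGD with quantile clipping. Lemma A.3 refines their comparison of $\mathbb E[hg]$ with $\mathbb E[h]\nabla f$. An exact quantile fixes the clipping probability at every step, whereas the threshold in (1) depends on the whole history and can collapse. The telescoping in Lemma A.1 is analogous to the coverage argument of Gibbs & Candès (2021). We know of no earlier convergence analysis of (1) without (H2).

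## 3 Motivation: From Trajectory Assumptions to a Clipping Budget

The inner-product lemma of Wang et al. applies (H3) to each tensor separately, although (H3) controls only the full vector. This gap cannot be closed.

**Proposition 3.1.** *Let $\lambda=1.04$, the recommended value, and fix any $\beta,\beta_1,\epsilon,\gamma_0$. There are a smooth, convex, lower-bounded $f$ on two scalar tensors and an oracle such that, whenever $\alpha=\alpha_T\to0$ and $\beta_2\in[0,1)$, hypotheses (H1)–(H3) hold for all large $T$ with constants independent of $T$, and*
$$\lim_{T\to\infty}\mathbb E\|\nabla f(\theta_\tau)\|^2>0.$$

A second obstruction needs no noise. The threshold of an idle tensor decays exponentially, and the tensor stays frozen long after its gradient returns. Write
$$S_T=\Big(\frac1T\sum_{t=1}^T\|\nabla f(\theta_t)\|^2\Big)^{1/2},$$
so that $\mathbb E\|\nabla f(\theta_\tau)\|\le\mathbb ES_T$.

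**Proposition 3.2.** *Fix $\lambda,\beta,\beta_1,\epsilon,\gamma_0$, and let $\alpha=\alpha_0/\sqrt T$ and $\beta_2\in[0,1)$. There are objectives $f_T$ on two scalar tensors, with uniformly bounded smoothness constants and initial gaps, on which (1)–(2) with exact gradients has $\liminf_T S_T^2\ge\kappa/2$.*

Both propositions are proved in Appendix B. They suggest two remedies: let $\kappa$ decrease with $T$, or keep the EMA above a tiny positive level.

## 4 Main Results

### 4.1 Preliminaries

**Notations.** The $d$ coordinates are divided into $B$ tensors of size at most $d_{\max}$. A subscript $i$ selects a tensor, a superscript $j$ selects a coordinate, and $\nabla_t=\nabla f(\theta_t)$. The point $\theta_1$ is deterministic, and $\mathcal F_t$ is the history up to and including step $t$.

**Guarded AdaGC.** For $\gamma_{\min}\in[0,\gamma_0]$, replace the last update in (1) by
$$\gamma_{t,i}=\max\{\gamma_{\min},\ \beta\gamma_{t-1,i}+(1-\beta)\|\hat g_{t,i}\|\}.$$
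The choice $\gamma_{\min}=0$ is the original method.

**Assumption 4.1.** $\nabla f$ is $L$-Lipschitz and $f(\theta_1)-\inf f\le\Delta$.

**Assumption 4.2 (variance).** $g_t=\nabla_t+\zeta_t+\xi_t$, with $\zeta_t,\xi_t$ measurable for $\mathcal F_t$, and
$$
|\zeta_t^j|\le p|\nabla_t^j|,\qquad \mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\xi_{t,i}\|^2\mid\mathcal F_{t-1}]\le\sigma_i^2 .
$$
Here $p\in[0,1)$ and $\sum_i\sigma_i^2\le\sigma^2$. We write $\bar\sigma=\sigma/(1-p)$. The case $p=0$ is the usual bounded-variance model, stated per tensor.

**Assumption 4.3 (spikes).** There are $\mathcal F_t$-measurable indicators $I_t$ with
$$\mathbb P(I_t=1\mid\mathcal F_{t-1})\le\pi,\qquad \mathbb E[(1-I_t)\|g_t-\nabla_t\|_1]\le\varsigma .$$
The oracle may be biased, and $g_t$ is arbitrary when $I_t=1$.

### 4.2 The Optimal Rate and the Error Floor

In the next two theorems, $\alpha=\alpha_0/\sqrt T$ and $\beta_2=1-b/T$. The quantities $\alpha_0,b,\epsilon,\gamma_0,L,\Delta,\sigma>0$, $\beta_1,p\in[0,1)$ and $B$ are fixed. Let $\mathcal E_T$ be the supremum of $\mathbb ES_T$ over all dimensions, all partitions into at most $B$ tensors, and all problems satisfying Assumptions 4.1 and 4.2. Theorem A.5 gives the upper bounds in explicit finite-$T$ form.

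**Theorem 4.4 (optimal rate).** *Let $\gamma_{\min}=0$, and let $\lambda,\beta$ depend on $T$ with $(1-\beta)T/\log T\to\infty$. Then*
$$\mathcal E_T=O(T^{-1/4})\quad\Longleftrightarrow\quad\kappa=O(T^{-1/2}).$$
*If $\kappa=O(T^{-1/2})$, then Assumption 4.1 and (H1) alone also give $\mathbb E\|\nabla f(\theta_\tau)\|^2=O(T^{-1/2})$.*

The side condition says that the EMA memory $1/(1-\beta)$ is shorter than the run. Since $\kappa\ge1/\lambda$, the optimal rate requires $\lambda=\Omega(\sqrt T)$. This order is attained by $\lambda=\sqrt T$ and $\beta=\lambda/(1+\lambda)$, for which $\kappa=\log_2(1+1/\lambda)$. This choice uses no problem constants.

**Theorem 4.5 (error floor).** *Fix any $\lambda>1$ and $\beta\in(0,1)$.*

*(a) If $\gamma_{\min}\ge\exp(-T^{1/4})$, then*
$$\mathcal E_T\le\Big(1+\frac{3\sqrt b\,\bar\sigma}{\epsilon}\Big)\,\bar\sigma\sqrt{\frac{\kappa}{1-\kappa}}+O(T^{-1/4}).$$

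*(b) If $0\le\gamma_{\min}\le\exp(-\log^2T)$ and $2L\Delta\ge\bar\sigma^2\kappa/(1-\kappa)$, then*
$$\liminf_{T\to\infty}\mathcal E_T\ge\bar\sigma\sqrt{\frac{\kappa}{1-\kappa}}.$$

The two ranges of $\gamma_{\min}$ overlap for large $T$. The bounds agree, including the leading constant, as $\sqrt b\,\bar\sigma/\epsilon\to0$. For the recommended values $(\lambda,\beta)=(1.04,0.99)$ we have $\kappa\approx0.962$ and $\sqrt{\kappa/(1-\kappa)}\approx5.01$.

**Corollary 4.6 (relative noise).** *Let Assumptions 4.1 and 4.2 hold with $\sigma=0$. Fix all hyperparameters, with $\beta_1,\beta_2\in[0,1)$ and $\alpha\le\epsilon(1-\beta_1)(1-p)/(64L)$. If either $\gamma_{\min}>0$ or (H2) holds, then almost surely $S_T^2\le C/T$ for a deterministic constant $C$.*

### 4.3 Robustness to Spikes

The last result keeps $\beta_2$ fixed, as in practice. Its bound does not deteriorate as $\epsilon\to0$.

**Theorem 4.7 (spikes).** *Let Assumptions 4.1 and 4.3 hold. Fix $\lambda,\beta,\epsilon,\gamma_0$ and $0\le\beta_1<\sqrt{\beta_2}<1$, and let $\alpha=\alpha_0/\sqrt T$.*

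*(a) There is $C=C(\beta_1,\beta_2)$ such that, if $0<\gamma_{\min}\le1$ and $\pi\le\min\{(1-\kappa)/C,\ 1/(2\lambda\sqrt{d_{\max}})\}$, then*
$$\mathbb E\|\nabla f(\theta_\tau)\|_1\le\frac{C\,(\varsigma+d\epsilon+B\gamma_{\min})}{1-\kappa}+O\Big(\frac{\log(T/\gamma_{\min})}{\sqrt T}\Big).$$
*The implied constant does not depend on $\epsilon$, on $\gamma_{\min}$, or on the size of the spikes.*

*(b) If $\gamma_{\min}\le\exp(-\log^2T)$ and $\sqrt{2L\Delta}\ge\varsigma/(2(1-\kappa))$, then the worst case of $\mathbb E\|\nabla f(\theta_\tau)\|_1$ has limit inferior at least $\varsigma/(2(1-\kappa))$, already for $\pi=0$.*

## 5 Limitations and Future Work

We do not determine the best dependence on $\bar\sigma/\epsilon$ in Theorem 4.5(a). For very small $\epsilon$, Theorem 4.7 is the informative bound, but the spike rate it admits decreases with the tensor size.

Like the proof of Wang et al., our upper bounds omit bias correction, weight decay and the warm-up phase. All results are worst-case statements about stationarity, so they do not contradict the reported empirical benefits of AdaGC. Sharp bounds for noise moments strictly between one and two remain open.

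## 6 Conclusion

The EMA recursion of AdaGC limits the long-run fraction of clipped steps to $\kappa(\lambda,\beta)$. This deterministic fact replaces the assumption on the clipping coefficients. It decides when the optimal rate is attained, sets the error floor at fixed hyperparameters, and yields a guarantee under unbounded spikes.

## References

- Andrew, Thakkar, McMahan, Ramaswamy (2021). Differentially private learning with adaptive clipping. *NeurIPS*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- Chezhegov et al. (2024). Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. arXiv:2406.04443.
- Défossez, Bottou, Bach, Usunier (2022). A simple convergence proof of Adam and Adagrad. *TMLR*.
- Gibbs, Candès (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
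- Hong, Lin (2024). On convergence of Adam for stochastic optimization under relaxed assumptions. arXiv:2402.03982.
- Jiang, Bai, Li (2026). Last-iterate convergence of clipped SGD with linear decay. arXiv:2610.18555.
- Jin et al. (2026). Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787.
- Kingma, Ba (2015). Adam: A method for stochastic optimization. *ICLR*.
- Koloskova, Hendrikx, Stich (2023). Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. arXiv:2305.01588.
- Li, Rakhlin, Jadbabaie (2023). Convergence of Adam under relaxed assumptions. arXiv:2304.13972.
- Merad, Gaïffas (2024). Robust stochastic optimization via gradient quantile clipping. *TMLR*.
- Reddi, Kale, Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- Shulgin, Richtárik (2024). On the convergence of DP-SGD with adaptive clipping. arXiv:2412.19916.
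- B. Wang, Fu, Zhang, Zheng, Chen (2023). Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. *NeurIPS*.
- G. Wang, Li, Chen, Zeng, Yang, Yu, Ma, Shen (2025). AdaGC: Enhancing LLM pretraining stability via adaptive gradient clipping. arXiv:2502.11034; *ICML* 2026.

## Appendix A. Convergence Analysis and Proof

**Notations.** Products of vectors are coordinatewise, and $h_t^j=h_{t,i}$ for $j$ in tensor $i$. Put
$$
\eta=\frac\alpha\epsilon,\quad w=1-\beta_2,\quad \delta=1-p,\quad \rho=\frac{\sqrt{wT}}\epsilon,\quad \omega_k=(1-\beta_1)\beta_1^k,\quad A_t=\frac{\alpha}{\sqrt{v_t}+\epsilon}\le\eta .
$$
For the analysis, we continue (2) past time $T$ with $\hat g_t=0$ and $\mathcal F_t=\mathcal F_T$. The step is
$$u_t=\theta_t-\theta_{t+1}=\sum_{s\le t}\omega_{t-s}A_t\hat g_s .$$
The symbol $\sum^{(n)}$ denotes the sum over $t\le n$ and $1\le s\le\min\{t,T\}$, with weight $\omega_{t-s}$. Define
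$$
Q_n=\sum\nolimits^{(n)}\|A_t\hat g_s\|^2,\qquad W_n=\sum\nolimits^{(n)}\sum_jh_s^jA_t^j(\nabla_s^j)^2,
$$
$$
X^2=\frac1T\sum_{t\le T}\sum_ih_{t,i}\|\nabla_{t,i}\|^2,\qquad R^2=\frac1T\sum_{t\le T}\|\hat g_t\|^2 .
$$
Finally, let $\Gamma=\max_{0\le t\le T,\,i}\gamma_{t,i}$ and $M=c^{-1}\log(\Gamma/\gamma_*)$, where $\gamma_*=\gamma_{\min}$ if $\gamma_{\min}>0$ and $\gamma_*=\gamma_0$ otherwise. We use the standard inequality $\|\nabla f\|^2\le2L(f-\inf f)$ throughout.

**Lemma A.1 (clipping budget).** *For every gradient sequence and every tensor $i$,*
$$\sum_{t\le T}(1-h_{t,i})\le\kappa T+M. \tag{4}$$
*If $\gamma_{\min}>0$, then for all $z_1,\dots,z_T\ge0$,*
$$(1-\kappa)\sum_{t\le T}z_t\le\sum_{t\le T}h_{t,i}z_t+M\Big(z_1+\sum_{t<T}(z_{t+1}-z_t)_+\Big). \tag{5}$$

*Proof.* Drop the index $i$. We always have $\gamma_t\ge\beta\gamma_{t-1}=e^{-c\kappa}\gamma_{t-1}$. If $h_t<1$, then $\gamma_t\ge(\beta+(1-\beta)\lambda)\gamma_{t-1}=e^{c(1-\kappa)}\gamma_{t-1}$. In both cases,
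$$1-\kappa-h_t\le c^{-1}\log(\gamma_t/\gamma_{t-1}).$$
Summing gives (4).

If $\gamma_{\min}>0$, the sum of $1-\kappa-h_t$ over any time interval is at most $M$. Apply this to each maximal interval of $\{t:z_t>x\}$ and integrate over $x>0$. The number of such intervals integrates to $z_1+\sum_{t<T}(z_{t+1}-z_t)_+$, which gives (5). ∎

**Lemma A.2 (descent).** *For every $n\ge0$, we have $\sum_{t\le n}\|u_t\|^2\le Q_n$ and*
$$f(\theta_{n+1})\le f(\theta_1)-\sum\nolimits^{(n)}\langle\nabla_s,A_t\hat g_s\rangle+\frac{2L}{1-\beta_1}Q_n .$$

*Proof.* The first claim is Jensen's inequality. Smoothness gives
$$
f(\theta_{n+1})\le f(\theta_1)-\sum\nolimits^{(n)}\langle\nabla_s,A_t\hat g_s\rangle+L\sum\nolimits^{(n)}\|\theta_t-\theta_s\|\,\|A_t\hat g_s\|+\frac L2\sum_{t\le n}\|u_t\|^2. \tag{6}
$$
Since $\|\theta_{s+k}-\theta_s\|^2\le k\sum_{l=s}^{s+k-1}\|u_l\|^2$,
$$\sum\nolimits^{(n)}\|\theta_t-\theta_s\|^2\le Q_n\sum_k\omega_kk^2\le\frac{2Q_n}{(1-\beta_1)^2}.$$
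Apply Cauchy–Schwarz in (6) and use $\sqrt2+\frac12\le2$. ∎

**Lemma A.3 (arbitrary random weights).** *Let $\mathbb E'$ be a conditional expectation, and let $x$ and $D$ be measurable for the conditioning field. Suppose $g=x+\zeta+\xi$ with $|\zeta|\le p|x|$ and $\mathbb E'\xi=0$. Then every random variable $K\in[0,D]$ satisfies*
$$\mathbb E'[Kxg]\ge\frac\delta2\,x^2\,\mathbb E'K-\frac1{2\delta}\,\mathbb E'[\xi^2]\,\mathbb E'[D-K].$$

*Proof.* Let $k=\mathbb E'K$. Since $K^2\le DK$, the conditional variance of $K$ is at most $k(D-k)$. Also $\mathbb E'[K\xi]=\mathbb E'[(K-k)\xi]$. Hence
$$\mathbb E'[Kxg]\ge\delta kx^2-|x|\sqrt{k(D-k)\,\mathbb E'\xi^2},$$
and Young's inequality finishes the proof. ∎

The weight $K$ may depend on future samples. This lets us treat the clipping coefficient and the later Adam denominators as a single weight.

For the next two statements, set
$$r=\frac{32L\eta}{(1-\beta_1)\delta},\qquad T'=(1-\beta_1)T,\qquad a(x)=\frac{4\Delta}{\delta\eta T}+\bar\sigma^2(x+3r).$$

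**Lemma A.4.** *Let Assumptions 4.1 and 4.2 hold, and let $r\le\frac12$. Put*
$$\hat\kappa=\min\Big\{1,\ \kappa+\frac{\mathbb EM}T+\frac{1+\rho\,\mathbb ER}{\sqrt{T'}}\Big\}.$$
*Then every bounded stopping time $\nu\ge0$ satisfies*
$$\mathbb EW_\nu\le\eta T\,a(\hat\kappa),\qquad\mathbb E\|\nabla_{\nu+1}\|^2\le L\eta T\,a(\hat\kappa).$$

*Proof.* All iterates are square integrable, by induction from $\|u_t\|\le\eta\max_{s\le t}\|\hat g_s\|$.

For $s\le T$, $t\ge s$ and each coordinate $j$, apply Lemma A.3 conditionally on $\mathcal F_{s-1}$, with $x=\nabla_s^j$ and
$$K=\mathbf 1_{t\le\nu}\,h_s^jA_t^j,\qquad D=\mathbf 1_{s\le\nu}\,\frac{\alpha}{(\beta_2^{t-s+1}v_{s-1}^j)^{1/2}+\epsilon}.$$
We have $0\le v_t^j-\beta_2^{t-s+1}v_{s-1}^j\le w\sum_{l=s}^t\|\hat g_l\|^2$. Therefore $0\le K\le D\le\eta$ and
$$\frac{D-K}\eta\le(1-h_s^j)+\frac{\sqrt w}\epsilon\Big(\sum_{l=s}^t\|\hat g_l\|^2\Big)^{1/2}+\mathbf 1_{s\le\nu<t}.$$

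Sum the three terms over $(s,t)$ with weights $\omega_{t-s}$.

- The first gives at most $\kappa T+M$, by (4).
- The second gives at most $\frac{\sqrt w}\epsilon TR\sum_k\omega_k\sqrt{k+1}\le T\rho R/\sqrt{T'}$, by Cauchy–Schwarz.
- The third gives at most $1/(1-\beta_1)=T/T'$.

Each term is the same for all $j$ in a tensor, and the conditional variances in tensor $i$ sum to at most $\sigma_i^2$. When $\hat\kappa=1$, which includes the case $T'<1$, we use $D-K\le\eta$ instead. In all cases,
$$\mathbb E\sum\nolimits^{(\nu)}\langle\nabla_s,A_t\hat g_s\rangle\ge\frac\delta2\,\mathbb EW_\nu-\frac{\eta T\sigma^2\hat\kappa}{2\delta}.$$

From $(g_s^j)^2\le8(\nabla_s^j)^2+2(\xi_s^j)^2$ we also get
$$Q_n\le8\eta W_n+2\eta^2\sum_{s\le T}\|\xi_s\|^2. \tag{7}$$
Insert both estimates in Lemma A.2, and note that $2L\eta/(1-\beta_1)=r\delta/16$. This yields
$$\mathbb E[f(\theta_{\nu+1})-\inf f]+\frac\delta2(1-r)\,\mathbb EW_\nu\le\frac{\delta\eta T}2\Big[\frac{2\Delta}{\delta\eta T}+\bar\sigma^2\Big(\hat\kappa+\frac r4\Big)\Big].$$
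Both claims follow, using $(1-r)^{-1}\le1+2r\le2$ and $\hat\kappa\le1$. ∎

**Theorem A.5 (finite-horizon bounds).** *Let Assumptions 4.1 and 4.2 hold, let $\beta_1,\beta_2\in[0,1)$, and let $r\le\frac12$. Define*
$$\bar M=\frac1c\log\Big(e+\frac{\gamma_0+6\sqrt{L\eta T\,a(1)}+\sigma\sqrt T}{\gamma_*}\Big),\qquad y=2+2\rho\sigma+4\rho^2a(1),$$
$$\bar a=a\Big(\kappa+\frac{\bar M}T+\frac y{\sqrt{T'}}\Big),\qquad\Phi=\sqrt{(1+\rho\sigma)\bar a}+2\rho\bar a .$$
*Then $\mathbb EX\le\Phi$, and*
$$\mathbb ES_T\le\Phi+3\sqrt{B(\kappa+\bar M/T)\,L\eta T\,\bar a}. \tag{8}$$
*If $\gamma_{\min}>0$, then also*
$$\mathbb ES_T\le\frac{\Phi+\sqrt{2L\Delta\bar M/T}}{\sqrt{1-\kappa}}+\frac{2L\eta\bar M\sqrt{8\bar a+2\sigma^2}}{1-\kappa}. \tag{9}$$

*Proof.* **Step 1: the largest gradient.** Let $G_*=\max_{t\le T}\|\nabla_t\|$ and $C_*=L\eta T\,a(\hat\kappa)$. Let $\nu$ be the first $n\le T-1$ with $\|\nabla_{n+1}\|\ge x$, or $T-1$ if there is none. Lemma A.4 gives $\mathbb P(G_*\ge x)\le C_*/x^2$. Integrating, $\mathbb EG_*^{4/3}\le3C_*^{2/3}$, so
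$$(\mathbb EG_*^{4/3})^{3/4}\le3\sqrt{C_*}.$$
Next, $\Gamma\le\gamma_0+2G_*+(\sum_{t\le T}\|\xi_t\|^2)^{1/2}$. The function $x\mapsto\log^2(e+x)$ is concave on $[0,\infty)$, so Jensen's inequality gives $\mathbb EM^2\le\bar M^2$.

**Step 2: removing the preconditioner.** Since $v_t^j\le wTR^2$, we have $A_t^j\ge\eta/(1+\rho R)$. Take $\nu=n\to\infty$ in Lemma A.4. Monotone convergence gives
$$\mathbb E\,\frac{X^2}{1+\rho R}\le a(\hat\kappa). \tag{10}$$
Let $z=1+\rho\,\mathbb ER$. Cauchy–Schwarz gives $(\mathbb EX)^2\le a(\hat\kappa)z$, and the triangle inequality gives $\mathbb ER\le2\mathbb EX+\sigma$. Thus $z\le1+\rho\sigma+2\rho\sqrt{a(1)z}$, which implies $z\le y$. Consequently $a(\hat\kappa)\le\bar a$ and
$$(\mathbb EX)^2\le\bar a\,(1+\rho\sigma+2\rho\,\mathbb EX).$$
Hence $\mathbb EX\le\Phi$.

**Step 3: removing the clipping weights.** By (4),
$$S_T^2\le X^2+B(\kappa+M/T)\,G_*^2. \tag{11}$$
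Take square roots and apply Hölder's inequality with exponents $4$ and $4/3$. This proves (8).

If $\gamma_{\min}>0$, apply (5) with $z_t=\|\nabla_{t,i}\|^2$ and sum over $i$. The positive increments total at most
$$2\sum_{t<T}\|\nabla_{t+1}\|\,\|\nabla_{t+1}-\nabla_t\|\le2LS_T\sqrt{TQ_T}.$$
Therefore
$$(1-\kappa)S_T^2\le X^2+\frac{2L\Delta M}T+2LMS_T\sqrt{Q_T/T}.$$
Solving this quadratic inequality gives
$$S_T\le\frac{X+\sqrt{2L\Delta M/T}}{\sqrt{1-\kappa}}+\frac{2LM\sqrt{Q_T/T}}{1-\kappa}.$$
By (7) and Lemma A.4, $\mathbb EQ_T/T\le\eta^2(8\bar a+2\sigma^2)$. Cauchy–Schwarz now gives (9). ∎

**Proof of Theorem 4.4, sufficiency.** Here $\rho=\sqrt b/\epsilon$ is constant, $\eta$ and $r$ have order $T^{-1/2}$, and $a(1)$ and $y$ are bounded. Since $c\kappa\ge1-\beta$,
$$\bar M=O\Big(\frac{\kappa\log T}{1-\beta}\Big)=O(\kappa T).$$
If $\kappa=O(T^{-1/2})$, then $\bar a=O(T^{-1/2})$ and $\eta T\bar a=O(1)$. So (8) is $O(T^{-1/4})$.

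Under (H1), Assumption 4.2 holds with $p=0$ and $\sigma_i=G$, and we have $R,G_*\le G$. Then (10) and (11) give
$$\mathbb ES_T^2\le(1+\rho G)\bar a+BG^2(\kappa+\bar M/T)=O(T^{-1/2}).\qquad∎$$

**Proof of Theorem 4.5(a).** Now $\bar M=O(T^{1/4})$ and $\bar a=\kappa\bar\sigma^2+O(T^{-1/2})$. Apply (9) and use $\sqrt{1+\rho\sigma}+2\rho\bar\sigma\sqrt\kappa\le1+3\rho\bar\sigma$. ∎

**Proof of Corollary 4.6.** Each realization is itself a deterministic oracle satisfying Assumption 4.2, so Theorem A.5 holds pathwise. We have $\bar a=a(1)=O(1/T)$, $\rho=O(\sqrt T)$ and $\bar M=O(1)$. Hence $\Phi=O(T^{-1/2})$. If $\gamma_{\min}>0$, use (9). Under (H2), use $S_T^2\le X^2/h_0$. ∎

**Proof of Theorem 4.7(a).** In this proof, $C$ depends only on $\beta_1,\beta_2$ and may change from line to line. Write $\operatorname{Av}[x_t]=\frac1T\sum_{t\le T}\mathbb Ex_t$, and define
$$\Psi=\operatorname{Av}\|\nabla_t\|_1,\qquad Y=\operatorname{Av}\big[(1-I_t)\|\hat g_t\|_1\big],\qquad Y'=\operatorname{Av}\big[I_t\|\hat g_t\|_1\big],$$
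$$V=\operatorname{Av}\Big[(1-I_t)\sum_j\frac{(\hat g_t^j)^2}{(v_t^j)^{1/2}+\epsilon}\Big],\qquad H=\operatorname{Av}\Big[\sum_i\gamma_{t-1,i}\Big],$$
$$e_1=\frac\Delta{\alpha T}+\alpha Ld,\qquad e_2=B\Big(\gamma_{\min}+\frac{\gamma_0}{(1-\beta)T}\Big).$$
These quantities are finite because $\gamma_{t,i}\le\lambda^t\gamma_0$.

**Step 1: descent.** Since $v_t\ge w\beta_2^{t-s}\hat g_s^2$, we have $|A_t^j\hat g_s^j|\le\alpha w^{-1/2}\beta_2^{-(t-s)/2}$. The series $\sum_k(k+1)\omega_k\beta_2^{-k/2}$ converges. Hence $\|u_t\|_\infty\le C\alpha$, and (6) gives
$$\sum\nolimits^{(T)}\langle\nabla_s,A_t\hat g_s\rangle\le C\alpha Te_1 .$$
When $I_s=0$, use $\nabla_s^j\hat g_s^j\ge(\hat g_s^j)^2-|g_s^j-\nabla_s^j|\,|\hat g_s^j|$. When $I_s=1$, use $\nabla_s^j\hat g_s^j\ge-|\nabla_s^j|\,|\hat g_s^j|$. Among the positive terms, keep only those with $t=s$. Since $\nabla_s$ is $\mathcal F_{s-1}$-measurable,
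$$V\le C(e_1+\varsigma+\pi\Psi). \tag{12}$$

**Step 2: spikes carry little clipped mass.** We have
$$\gamma_{t,i}\le\beta\gamma_{t-1,i}+(1-\beta)(\|\hat g_{t,i}\|+\gamma_{\min}).$$
Sum over $t$ and $i$. On spike steps, use the $\mathcal F_{t-1}$-measurable bound $\|\hat g_{t,i}\|\le\lambda\gamma_{t-1,i}$. This gives $H\le Y+\pi\lambda H+e_2$. Therefore
$$H\le2(Y+e_2),\qquad Y'\le\pi\lambda\sqrt{d_{\max}}\,H\le Y+e_2 .$$
Since $\sqrt{v_t}\le\sqrt w\sum_{s\le t}\beta_2^{(t-s)/2}|\hat g_s|$, Cauchy–Schwarz gives
$$Y^2\le V\big(d\epsilon+C(Y+Y')\big)\le CV(Y+d\epsilon+e_2).$$
It follows that
$$Y\le C(V+d\epsilon+e_2). \tag{13}$$

**Step 3: the clipping budget.** Apply (5) with $z_t=\|\nabla_{t,i}\|_1$ and sum over $i$. We have $\|\nabla_{t+1}-\nabla_t\|_1\le C\alpha Ld$ and $\|\nabla_1\|_1/T\le\sqrt{2dL\Delta}/T\le e_1$. When $I_t=0$, use
$$h_{t,i}\|\nabla_{t,i}\|_1\le\|\hat g_{t,i}\|_1+\|g_{t,i}-\nabla_{t,i}\|_1 .$$
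When $I_t=1$, use $h_{t,i}\le1$. This gives
$$(1-\kappa)\Psi\le Y+\varsigma+\pi\Psi+Ce_1\,\mathbb EM .$$
Combining with (12) and (13), there is $C_1=C_1(\beta_1,\beta_2)$ such that
$$(1-\kappa)\Psi\le C_1\big[\varsigma+d\epsilon+e_2+(1+\mathbb EM)e_1+\pi\Psi\big].$$
The last term is absorbed on the left when $\pi\le(1-\kappa)/(2C_1)$.

It remains to bound $\mathbb EM$. We have $\mathbb E\Gamma\le\lambda TH\le2\lambda T(\Psi+\varsigma+e_2)$ and $\Psi\le\sqrt{2dL\Delta}+C\alpha LdT$. By Jensen's inequality, $\mathbb EM=O(\log(T/\gamma_{\min}))$. The claim follows with $C=2C_1$. ∎

**Remark A.6.** Unclipped Adam has no such guarantee, even when $\varsigma=0$. Let spikes occur independently with probability $\pi>0$. Let the first equal $\Lambda(1,\dots,1)$, and let all other gradients be exact. For fixed $T$, as $\Lambda\to\infty$, the step taken $k$ iterations after this spike tends to $\alpha w^{-1/2}\omega_k\beta_2^{-k/2}$ in every coordinate. Each earlier step is at most $C\alpha$. So for large $\Lambda$ the expected path length is $O(\alpha/\pi)$ per coordinate, which vanishes as $T\to\infty$.

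## Appendix B. Lower Bounds and Counterexamples

### B.1 Threshold Collapse

Let $F_\mu:\mathbb R\to\mathbb R$ have derivative $F_\mu'(x)=\min\{\mu,(\mu+Lx)_+\}$. It is $L$-smooth, has slope $\mu$ on $[0,\infty)$, and satisfies $F_\mu(0)-\inf F_\mu=\mu^2/(2L)$.

Let $J_t$ be independent Bernoulli$(q)$ variables and $N_t=\sum_{s\le t}J_s$. Use the oracle
$$g_t=(1-p)\,F_\mu'(\theta_t)\,J_t/q .$$
Assumption 4.2 holds with $\zeta_t=-p\nabla_t$ when $\mu=\bar\sigma\sqrt{q/(1-q)}$. By (1)–(3),
$$
\gamma_t\le\max\{\gamma_{\min},\,e^{c(J_t-\kappa)}\gamma_{t-1}\},\qquad|\hat g_t|\le\frac{\gamma_t}{1-\beta},\qquad\sum_{t\le T}|u_t|\le\eta\sum_{t\le T}|\hat g_t|. \tag{14}
$$

**Proof of Theorems 4.5(b) and 4.7(b).** Fix $q\in(0,\kappa)$ and take $\theta_1=0$. Iterating (14),
$$\gamma_t\le\gamma_0e^{c(N_t-\kappa t)}+\gamma_{\min}\max_{s\le t}e^{c(N_t-N_s-\kappa(t-s))}.$$
The first term is almost surely summable, by the strong law of large numbers. For the second, Hoeffding's inequality gives, for $x>0$,
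$$\mathbb P\big(N_t-N_s\ge\kappa(t-s)+x\big)\le e^{-8(\kappa-q)x}.$$
By a union bound, with probability at least $1-1/T$ the second term is at most $\gamma_{\min}T^{O(1)}$ for all $t\le T$. On that event its sum tends to zero.

Since $\eta\to0$, (14) shows that the path length tends to zero in probability. Thus $\min_{t\le T}|\nabla_t|\to\mu$ in probability. Letting $q\uparrow\kappa$ proves Theorem 4.5(b).

For Theorem 4.7(b), take $p=0$ and $I_t=0$. Then $\mathbb E|g_t-\nabla_t|\le2(1-q)\mu$, so we may choose $\mu=\varsigma/(2(1-q))$ and argue in the same way. ∎

**Proof of Theorem 4.4, necessity.** Suppose $\kappa\sqrt T\to\infty$ along a subsequence, and restrict to it. Set
$$t_0=\Big\lceil\frac{8\log T}{1-\beta}\Big\rceil=o(T),\qquad q=\frac1{\sqrt T}\min\Big\{\frac{\kappa\sqrt T}8,\ \sqrt{\frac T{t_0}},\ \log T\Big\}.$$
Let $\mu=\bar\sigma\sqrt{q/(1-q)}$. Then $\mu\to0$, $\mu T^{1/4}\to\infty$ and $\eta\mu^2t_0\to0$. Start at $\theta_1=\Delta/(2\mu)$, so that the initial gap is at most $\Delta$ for large $T$.

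The sequence $N_t/t$ is a nonnegative reverse martingale with mean $q\le\kappa/8$. By Doob's maximal inequality, with probability at least $3/4$ we have $N_t\le\kappa t/2$ for all $t$. On this event $\gamma_t\le\gamma_0\beta^{t/2}$, so for large $T$,
$$\sum_{t>t_0}|\hat g_t|\le\frac{2\gamma_0\beta^{t_0/2}}{(1-\beta)^2}\le\frac{2\gamma_0}{T^2}.$$
By Markov's inequality, $\sum_{t\le t_0}|\hat g_t|\le4\mu t_0$ with probability at least $3/4$.

When both events occur, the path length is at most $\eta(4\mu t_0+2\gamma_0T^{-2})=o(1/\mu)$. The iterates then stay in $[0,\infty)$, and $S_T=\mu$. Hence $\mathcal E_T\ge\mu/2$, which is not $O(T^{-1/4})$. ∎

### B.2 Proof of Proposition 3.1

**The problem.** Let $Z_t$ be independent copies of
$$Z=\begin{cases}(1,\ 0.01)&\text{with probability }0.1,\\(-1,\ 10)&\text{with probability }0.7,\\(8,\ 10)&\text{with probability }0.2.\end{cases}$$
Its mean is $\mu=(1,\,9.001)$. Checking the three values gives $\|Z-\mu\|\le0.995\|\mu\|$ and $\|Z\|\le13$.

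Let $\varphi'(x)=\min\{1,e^{x+1}\}$ and $s=\min\{\gamma_0,10^{-5}\epsilon\}$. Set
$$f(\theta)=\varphi(s\langle\mu,\theta\rangle),\qquad\varphi_t'=\varphi'(s\langle\mu,\theta_t\rangle),\qquad g_t=s\varphi_t'Z_t,\qquad\theta_1=0 .$$
Then $f$ is smooth, convex and bounded below, and (H1) and (H3) hold.

**Hypothesis (H2).** Let $a_1=1$ and $a_2=0.01$ be the smallest moduli of the two coordinates of $Z$. We claim that, for large $T$,
$$\lambda\gamma_{t-1,i}\ge sa_i\varphi_t'\qquad\text{for all }t\le T.$$
This holds at $t=1$. If it holds at $t$, then $|\hat g_{t,i}|\ge sa_i\varphi_t'$, and so
$$\lambda\gamma_{t,i}\ge(\beta+(1-\beta)\lambda)\,sa_i\varphi_t'\ge sa_i\varphi_{t+1}'.$$
The last step uses $\varphi_{t+1}'/\varphi_t'\le\exp(s\|\mu\|\|u_t\|)=1+O(\eta)$. The claim follows. It gives $h_{t,i}\ge10^{-3}$, and it shows that values of modulus $a_i$ are never clipped.

**The clipped gradient points the wrong way.** Let $s\hat Z_t$ be the output of (1) on the inputs $sZ_t$. This bounded sequence does not depend on $T$, and its values of modulus $a_i$ are likewise never clipped.

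Let $\ell_i$ be the limit superior of the time averages of $|\hat Z_{t,i}|$. Summing the EMA recursion shows that the time averages of $\gamma_{t-1,i}/s$ have the same limit superior. The probabilities $q_i=\mathbb P(|Z_{t,i}|>a_i)$ are $0.2$ and $0.9$. The strong law for bounded martingale differences gives
$$\ell_i\le(1-q_i)a_i+q_i\lambda\ell_i .$$
Hence $\ell_1<1.02$ and $\ell_2<0.016$. The same law gives, almost surely,
$$\limsup_{t\to\infty}\frac1t\sum_{l\le t}\langle\mu,\hat Z_l\rangle\le(-0.6+0.208\,\ell_1)+9.001\,\ell_2<-0.2 .$$

**The iterates stay in the linear region.** While $\varphi_t'=1$, we have $\hat g_t=s\hat Z_t$. The sum $\sum_{l\le t}(m_l-\hat g_l)=-\beta_1m_t/(1-\beta_1)$ is bounded. Also $0\le\eta-A_l^j\le13s\eta/\epsilon$, so
$$|\langle\mu,(\eta-A_l)m_l\rangle|\le1690s^2\eta/\epsilon\le0.02\,\eta s .$$
Therefore, as long as $\varphi_1'=\dots=\varphi_t'=1$,
$$\langle\mu,\theta_{t+1}\rangle\ge\eta s\,(0.18\,t-C'),$$
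where $C'\ge0$ is almost surely finite and does not depend on $T$.

On the event $\eta s^2C'\le1$, induction gives $\varphi_t'=1$ for all $t\le T$. The probability of this event tends to one, so $\mathbb E\|\nabla f(\theta_\tau)\|^2\to s^2\|\mu\|^2>0$. ∎

### B.3 Proof of Proposition 3.2

Let $\mu=T^{-1/4}$ and $n=\lceil(1-\kappa/2)T\rceil$, and define $F_\mu$ with $L=1$. Run the method on $F_\mu$ from $x_1=2\eta\mu T$, and call its $n$-th iterate $x_*$. Let $\psi$ be a fixed smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$f_T(x,y)=F_\mu(x)+\psi(x_*-x)\sin y,\qquad\theta_1=(x_1,0).$$
The smoothness constants are uniformly bounded, and the initial gap is at most $2\eta\mu^2T+2=O(1)$.

Up to time $n$, the $x$-iterates coincide with the decreasing run on $F_\mu$, and the $y$-gradient is zero. Hence, for $n<t\le T$,
$$\gamma_{t,2}\le\gamma_0\beta^te^{c(t-n)}\le\gamma_0e^{-c\kappa T/2}.$$
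As in (14), $\max_{t\le T}|y_t|$ is therefore exponentially small in $T$.

For large $T$, it follows that $\partial_xf_T(\theta_t)\in[\mu/2,2\mu]$ while $x_t\ge0$. Each $x$-step is then at most $2\eta\mu$, so $x_t\ge0$ throughout. By induction, $\gamma_{t,1}\ge\mu/2$ and $\hat g_{t,1}\ge\mu/2$. Each step thus decreases $x$ by at least
$$\frac{(1-\beta_1)\alpha\mu}{2(2\mu+\epsilon)}=\Omega(T^{-3/4}).$$

From time $n+O(T^{3/4})$ onward, we have $x_t\le x_*-1$, and so $\partial_yf_T(\theta_t)=\cos y_t=1-o(1)$. These times form a fraction $\kappa/2-o(1)$ of the run, which gives $\liminf_TS_T^2\ge\kappa/2$. ∎
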